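# A Short Proof of the Consistency Theorem for Families of Reversed Submartingales

Claude

*Autonomous unpublished manuscript*

Consider a jointly measurable family of reversed submartingales with trivial tail σ-algebra, indexed by an analytic subset of a compact metric space. Under a local hypothesis called conditional $S$-regularity, a theorem of Peskir determines when the accumulation points of approximating maximums maximize the limit function. We give a short proof of the whole theorem. It rests on changing a sequence along a subsequence, and on one inequality between expectations at a fixed time. It needs no measurable selection, no uniformization over compact sets, and no convergence theorem for suprema. As in the original proof, regularity starts from the same index for all small balls around a point. An example shows that the theorem is false otherwise.

*AMS subject classifications.* Primary 60G42, 62F12. Secondary 28B20.
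*Key words and phrases:* Reversed submartingale, approximating maximum, $S$-consistency, conditional $S$-regularity, maximal inequality.

## 1. Introduction

**1.** Let $(\Omega,\mathcal F,P)$ be a probability space with sub-σ-algebras $\mathcal S_1\supset\mathcal S_2\supset\cdots$, and let $\Theta_0$ be a non-empty analytic subset of a compact metric space $\Theta$. Let $\mathcal H=(\{h_n(\omega,\theta),\mathcal S_n\mid n\ge1\}\mid\theta\in\Theta_0)$ be a family of reversed submartingales, extended by $h_n(\omega,\theta)=-\infty$ for $\theta\notin\Theta_0$. Throughout we make two assumptions:

- $\mathcal H$ is *measurable*: each $h_n$ is $\mathcal S_n\times\mathcal B(\Theta_0)$-measurable.
- $\mathcal H$ is *degenerated*: each event in $\mathcal S_\infty=\bigcap_n\mathcal S_n$ has probability $0$ or $1$.

The *information function* of $\mathcal H$ is the non-random limit

$$I(\theta)=\text{a.s.}\lim_{n\to\infty}h_n(\theta)=\lim_{n\to\infty}Eh_n(\theta).\tag{1.1}$$

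Put $\beta=\sup_{\Theta_0}I$. The object to be estimated is the set $M=\{\theta\in\Theta_0\mid I(\theta)=\beta\}$.

**2.** Following [10, (2.39)], arbitrary functions $\hat\theta_n:\Omega\to\Theta$ form a *sequence of approximating maximums* if, for all $\omega$ outside a null set,

$$\hat\theta_n(\omega)\in\Theta_0\ \text{ for all large } n,\qquad \liminf_{n\to\infty}h_n(\omega,\hat\theta_n(\omega))\ge\beta .\tag{1.2}$$

Write $\mathcal C\{\hat\theta_n\}$ for the set of accumulation points of the sequence in $\Theta$. Given $\Gamma\subset\Theta$, the family $\mathcal H$ is *$S$-consistent on $\Gamma$* if every sequence of approximating maximums satisfies $\mathcal C\{\hat\theta_n\}\cap\Gamma\subset M$ a.s. A sequence is *$\Gamma$-tight* if $\mathcal C\{\hat\theta_n\}\subset\Gamma$ a.s.

**3.** For averages of i.i.d. random functions, consistency was studied by Wald [11], Perlman [7], Hoffmann-Jørgensen [5] and Hess [4], among others. Peskir [10, Theorem 3.3] extended the criterion of [5] to reversed submartingales. His result is Theorem 3.2 below, and his is the only earlier proof in this generality that we know of.

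That proof has three components. First, Propositions 2.1, 2.2, 2.4 and 2.5 of [10] confine the accumulation points to a non-random set $\hat M$, by means of several auxiliary information functions and a uniformization over compact sets. Second, the existence theorem for measurable approximating maximums from [9] shows that each point of $\hat M$ occurs. Third, the convergence results for suprema from [8] identify three auxiliary functions with $I$ at the relevant points.

**4.** We replace these components by two observations.

The first is that (1.2) survives if we overwrite a subsequence by points whose values are asymptotically at least $\beta$. This produces one sequence whose accumulation set is all of $\hat M$. The construction is carried out separately for each $\omega$, which the definition permits.

The second is that the suprema over a ball need not be shown to converge. It is enough to bound their upper limit by the expected supremum at one fixed time. The ball can then be shrunk to its centre at that time.

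Apart from elementary integration theory, the proof uses only the two classical facts already needed to state the theorem. These are the convergence (1.1), which defines $I$, and the projection theorem, which enters the definition of $\hat M$.

**5.** Several ingredients are borrowed. The set $\hat M$, its interpretation, and the use of a countable base to fix a null set come from [5] and [10]. Shrinking a neighbourhood under the expectation is Wald's device [11]. Suprema of averages are treated as reversed submartingales in [7]. The computation in Lemma 3.1 is that of Doob's maximal inequality [2]. Combining a maximal inequality with a zero-one law is familiar from proofs of the ergodic theorem and the strong law (see [3] and [6]).

Sections 2 and 3 contain the complete proof. Section 4 discusses the regularity hypothesis and shows that the theorem is unchanged if only measurable estimators are admitted.

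## 2. Characterization of accumulation points

**1.** For $B\subset\Theta$ put $h_n^*(\omega,B)=\sup_{\theta\in B}h_n(\omega,\theta)$. The *projection theorem* [1, Theorem III.23] states that, for a sub-σ-algebra $\mathcal S$ and an analytic metric space $T$, the projection onto $\Omega$ of any set in $\mathcal S\times\mathcal B(T)$ belongs to the completion $\mathcal S^P$.

Let $G\subset\Theta$ be open. The set $\{h_n^*(G)>a\}$ is the projection of $\{h_n>a\}\cap(\Omega\times(G\cap\Theta_0))$, so $h_n^*(G)$ has an $\mathcal S_n$-measurable version. The upper limit of these versions is $\mathcal S_\infty$-measurable. Hence there is a constant $H^*(G)\in[-\infty,\infty]$, increasing in $G$, such that

$$\limsup_{n\to\infty}h_n^*(G)=H^*(G)\quad\text{a.s.}\tag{2.1}$$

With $\bar\Theta_0$ denoting the closure of $\Theta_0$, the set $\hat M$ of [10] is

$$\hat M=\{\theta\in\bar\Theta_0\mid H^*(G)\ge\beta\ \text{ for every open } G\ni\theta\}.$$

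**2.** The following description of $\hat M$ requires no regularity.

**Proposition 2.1**

*Let $\mathcal H$ be measurable and degenerated.*

(2.2) *Every sequence of approximating maximums satisfies $\mathcal C\{\hat\theta_n\}\subset\hat M$ a.s.*

(2.3) *Some sequence of approximating maximums satisfies $\mathcal C\{\hat\theta_n\}=\hat M$ a.s.*

**Proof.** If $\beta=-\infty$, then $\hat M=\bar\Theta_0$ and (2.2) is clear. For (2.3) take a non-random sequence in $\Theta_0$ that visits each point of a countable dense subset infinitely often.

Now let $\beta>-\infty$, and let $\mathcal U$ be a countable base of $\Theta$. Fix a null set $N$ outside which (2.1) holds for all $G\in\mathcal U$, and

$$\liminf_{n\to\infty}h_n^*(\omega,\Theta_0)\ge\beta .\tag{2.4}$$

To obtain (2.4), apply (1.1) at countably many points $\theta_i\in\Theta_0$ with $I(\theta_i)\to\beta$.

(2.2): Let $\omega\notin N$ satisfy (1.2), and let $\theta\in\mathcal C\{\hat\theta_n(\omega)\}$. Then $\theta\in\bar\Theta_0$. Each $G\in\mathcal U$ containing $\theta$ is visited infinitely often, so

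$$H^*(G)=\limsup_{n\to\infty}h_n^*(\omega,G)\ge\liminf_{n\to\infty}h_n(\omega,\hat\theta_n(\omega))\ge\beta .$$

Thus $\theta\in\hat M$.

(2.3): On $N$ the sequence may be defined arbitrarily. For $\omega\notin N$ choose $t_n\in\Theta_0$ with

$$h_n(\omega,t_n)\ge\big(h_n^*(\omega,\Theta_0)-1/n\big)\wedge n .\tag{2.5}$$

By (2.4) these are approximating maximums. In particular $\hat M\neq\emptyset$, by (2.2) and compactness.

List the members of $\mathcal U$ that meet $\hat M$ as $G_1,G_2,\dots$, repeating each infinitely often. Take real numbers $b_j<\beta$ with $b_j\to\beta$. Since $\limsup_n h_n^*(\omega,G_j)\ge\beta>b_j$, there are indices $n_1<n_2<\cdots$ and points $s_j\in G_j\cap\Theta_0$ with $h_{n_j}(\omega,s_j)>b_j$.

Replace $t_{n_j}$ by $s_j$ for every $j$, and call the resulting sequence $\hat\theta_n(\omega)$. It still satisfies (1.2), and it visits every neighbourhood of every point of $\hat M$ infinitely often. Together with (2.2) this proves (2.3). □

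## 3. The consistency theorem

**1.** As usual, $EX<\infty$ means $EX^+<\infty$, so the value $-\infty$ is allowed. The family $\mathcal H$ is *conditionally $S$-regular* relative to a collection of open sets if there is $k\ge1$ such that each set $G$ of the collection satisfies

$$Eh_n^*(G)<\infty\quad\text{and}\quad h_{n+1}^*(G)\le E\{h_n^*(G)\mid\mathcal S_{n+1}\}\ \text{ a.s.}\qquad(n\ge k).\tag{3.1}$$

This is [10, (2.6)] after taking the supremum over $\theta\in G$. The role of $k$ is discussed in Example 4.1.

**Lemma 3.1**

*Let $\mathcal H$ be measurable and degenerated. If an open set $G$ satisfies (3.1), then $H^*(G)\le Eh_m^*(G)$ for every $m\ge k$.*

**Proof.** We may assume $H^*(G)>-\infty$. Take a real $a<H^*(G)$, and let $X_n$ be an $\mathcal S_n$-measurable version of $h_n^*(G)-a$. Fix $p\ge m$, and put $A_n=\bigcup_{j=n}^p\{X_j>0\}\in\mathcal S_n$, with $A_{p+1}=\emptyset$. Using first that $X_n>0$ on $A_n\setminus A_{n+1}$, and then (3.1), we get

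$$\int_{A_n}X_n\,dP\ \ge\ \int_{A_{n+1}}X_n\,dP\ \ge\ \int_{A_{n+1}}X_{n+1}\,dP\qquad(m\le n\le p).$$

Hence $\int_{A_m}X_m\,dP\ge0$. By (2.1), $A_m$ increases to a set of probability one as $p\to\infty$. Monotone convergence, applied to $X_m^+$ and $X_m^-$, gives $EX_m\ge0$. Thus $Eh_m^*(G)\ge a$, and we let $a\uparrow H^*(G)$. □

**2.** Let $b(\theta,r)$ be the open ball with centre $\theta$ and radius $r$, and put $B(\theta,r_0)=\{b(\theta,r)\mid r\in\mathbf Q,\ 0<r\le r_0\}$. Two further sets appear in the theorem:

- $\Theta_u$ consists of the $\theta\in\Theta$ such that, for all large $n$, the function $h_n(\omega,\cdot)$ is a.s. upper semicontinuous at $\theta$.
- $\Theta_d$ consists of the $\theta\in\Theta$ such that $Eh_n^*(G)<\infty$ for some $n$ and some open $G\ni\theta$.

**Theorem 3.2 (Peskir [10, Theorem 3.3])**

*Let $\mathcal H$ be a measurable and degenerated family of reversed submartingales, and let $\Gamma\subset\Theta$.*

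(3.2) *For $\beta=-\infty$, $S$-consistency on $\Gamma$ is equivalent to $\Gamma\subset\Theta_0\cup(\Theta\setminus\bar\Theta_0)$.*

(3.3) *Let $\beta>-\infty$. Assume that for each $\theta\in\Gamma\cap\Theta_u\cap\Theta_d$ there is $r_\theta>0$ such that $\mathcal H$ is conditionally $S$-regular relative to $B(\theta,r_\theta)$. Then $S$-consistency on $\Gamma$ is equivalent to*

$$\Gamma\subset M\cup(\Theta\setminus\hat M)\cup(\Theta_u\cap\Theta_d).$$

(3.4) *Assume $S$-consistency on $\Gamma$, and let $\Gamma\cap M=\{\theta_0\}$. Then every $\Gamma$-tight sequence of approximating maximums converges a.s. to $\theta_0$.*

**Proof.** By Proposition 2.1, $S$-consistency on $\Gamma$ is equivalent to $\Gamma\cap\hat M\subset M$, that is, to

$$\Gamma\subset M\cup(\Theta\setminus\hat M).\tag{3.5}$$

(3.2): Here $M=\Theta_0$ and $\hat M=\bar\Theta_0$, so the stated inclusion is (3.5).

(3.3): Necessity follows from (3.5). For sufficiency we must show that any $\theta\in\Gamma\cap\hat M\cap\Theta_u\cap\Theta_d$ belongs to $M$.

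Let $k$ be the index in (3.1) for $B(\theta,r_\theta)$. Fix $n\ge k$ so large that $h_n(\omega,\cdot)$ is a.s. upper semicontinuous at $\theta$. As $r\downarrow0$ through the rationals in $(0,r_\theta]$, the variables $h_n^*(b(\theta,r))$ decrease a.s. to $h_n(\theta)$, and their positive parts are integrable. The definition of $\hat M$, Lemma 3.1 and monotone convergence give

$$\beta\ \le\ H^*(b(\theta,r))\ \le\ Eh_n^*(b(\theta,r))\ \downarrow\ Eh_n(\theta).$$

Letting $n\to\infty$ yields $I(\theta)\ge\beta>-\infty$. Hence $\theta\in\Theta_0$ and $\theta\in M$.

(3.4): Almost surely $\mathcal C\{\hat\theta_n\}\subset\Gamma\cap M=\{\theta_0\}$. A sequence in a compact metric space with no accumulation point other than $\theta_0$ converges to $\theta_0$. □

## 4. An example and concluding remarks

Nothing in this section is needed for Theorem 3.2.

**1.** The wording of [10, (2.6)] could be read as allowing $k$ to depend on the set. The proof of Theorem 3.3 there uses one index $n_\theta$ for all small balls around $\theta$, as we have done. The theorem requires this reading.

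**Example 4.1**

Let $\Theta=\Theta_0=[0,1]$. Let $U_1,U_2,\dots$ be independent, with $U_n$ uniform on $(0,1/n)$, and put $\mathcal S_n=\sigma(U_n,U_{n+1},\dots)$. Let $h_n(\omega,\cdot)$ be the indicator of $\{U_n(\omega),1\}$.

We have $h_n(1)=1$, and $h_n(\theta)=0$ a.s. for each fixed $\theta<1$. So $\mathcal H$ is a measurable family of reversed martingales with $\beta=1$ and $M=\{1\}$. It is degenerated by Kolmogorov's zero-one law. Its paths are bounded and upper semicontinuous, so $\Theta_u=\Theta_d=\Theta$.

For $n\ge1/r$ we have $h_n^*(b(0,r))=1$. Thus each ball around $0$ satisfies (3.1) with an index $k$ depending on its radius. However, the exact maximizers $\hat\theta_n=U_n$ converge to $0\notin M$. So (3.3) would fail for $\Gamma=\{0\}$ if $k$ were allowed to depend on the ball, and in particular if regularity were omitted.

**2.** One may prefer to define consistency using only sequences in which each $\hat\theta_n$ is $\mathcal S_n$-measurable. The next proposition shows that (3.5) is still the criterion, so Theorem 3.2 holds for that definition too. For one prescribed accumulation point the result is due to Peskir [9].

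We use the classical *selection theorem* [1, Theorem III.22]: if $T$ is an analytic metric space and $C\in\mathcal S^P\times\mathcal B(T)$, then there is an $\mathcal S^P$-measurable map from the projection of $C$ into $T$ whose graph lies in $C$.

**Proposition 4.2**

*Let $\mathcal H$ be measurable and degenerated. The sequence in (2.3) can be chosen with each $\hat\theta_n$ measurable with respect to $\mathcal S_n$.*

**Proof.** For $\beta=-\infty$ the sequence was non-random. Otherwise take $G_j$ and $b_j$ as in the proof of (2.3). Almost surely $h_n^*(G_j)>b_j$ for infinitely many $n$. Hence there are non-random integers $1=p_1<p_2<\cdots$ with

$$P\big\{h_n^*(G_j)\le b_j\ \text{ for all } p_j\le n<p_{j+1}\big\}\le2^{-j}.$$

For $p_j\le n<p_{j+1}$, select $\hat\theta_n(\omega)$ from $\{t\in G_j\cap\Theta_0\mid h_n(\omega,t)>b_j\}$ if this set is non-empty. If it is empty, select a point of $\Theta_0$ satisfying (2.5). Both requirements define sets in $\mathcal S_n^P\times\mathcal B(\Theta_0)$, so the selection can be made $\mathcal S_n^P$-measurable. Since $\mathcal B(\Theta_0)$ is countably generated, a change on a null set makes it $\mathcal S_n$-measurable.

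Condition (1.2) follows from (2.4) and $b_j\to\beta$. By the Borel–Cantelli lemma, almost surely the sequence visits $G_j$ during the $j$-th block for all large $j$. Thus $\mathcal C\{\hat\theta_n\}\supset\hat M$ a.s., and (2.2) gives equality. □

**3.** Lemma 3.1 also applies under the conditions of separability and total boundedness in the mean used in [10, Theorem 3.4]. Suppose that an open ball $G$ contains a countable set $D\subset\Theta_0$ such that $h_n^*(G)=h_n^*(D)$ a.s. for all $n$. Suppose also that for every $\varepsilon>0$ there is $k$ with $Eh_k^*(D)<\sup_D I+\varepsilon$.

Taking a countable supremum in the submartingale inequality gives (3.1), by induction on $n\ge k$. The lemma then yields $H^*(G)\le\sup_G I$. If this holds for arbitrarily small balls around a point $\theta\in\hat M\cap\Theta_0$ at which $I$ is upper semicontinuous, then $I(\theta)\ge\beta$, so $\theta\in M$. No uniform convergence theorem is needed for this conclusion.
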